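# The Price of Tying Queries and Keys: A Depth Hierarchy for Distance-Based Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to make self-attention Lipschitz is to score tokens by their distance and to tie queries to keys. We determine how fast information can spread through a deep network of such layers. Our tool is a *doubling inequality*: a tied attention matrix maps $\ell_p$ to $\ell_{2p}$ with norm at most one, at any temperature and in any dimension. It yields an unconditional depth hierarchy. For each $L$, there is a task on $n$ tokens that $L+1$ layers solve with constant weights, while $L$ layers of any width need their weights or number of heads to be $n^{\Omega(1)}$. We then consider copying one word to the whole context, which takes a single standard attention layer. With tied heads of dimension $k\gg\log\log n$ and polylogarithmic weights, the optimal depth is

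$$(1+o(1))\left(\log_2\log n+\frac{2\log n}{k\log(4/3)}\right).$$

Finally, we show that the worst-case Euclidean Lipschitz constant at depth $L$ has order $n^{1/2-2^{-L-1}}(\log n)^{L/2}$.

## 1 Introduction

Dot-product self-attention [17] is not Lipschitz on unbounded inputs, which is an obstacle to building invertible networks and to stable adversarial training. Kim, Papamakarios and Mnih [11] removed this obstacle by using negative squared distances as scores and giving queries and keys the same weights. Their layer has since been used in large generative models [10, 12]. They also asked how much expressiveness it gives up, and found in experiments that tying causes a loss which the number of parameters does not explain.

The bounds of [11] concern one layer, and they allow a single token to move the output of all the others by a constant. Standard attention does have this ability [2, 3], and broadcasting has been identified as one of the functions of attention sinks [7]. Tied attention meets a geometric difficulty: *tokens that are close to a common token are also close to each other*. Suppose that $m$ tokens lie in orthogonal directions around a center, and that each has Gaussian similarity $\varepsilon$ with it. Their similarity with each other is then $\varepsilon^2$. Each gives the center a share $\varepsilon/(1+\varepsilon+(m-1)\varepsilon^2)$ of its attention, which is $\mathcal O(1/\sqrt m)$ for every $\varepsilon$. A deep network might get around this by passing the information on in stages, so we ask:

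> *How many layers does it take to make up for tying queries and keys?*

We study this question through the *broadcast* task, in which a sign written on $b$ of the $n$ positions has to reach the whole context. Our results are the following.

- Theorems 1 and 2 show that a tied layer can at most double the exponent of the norm in which a perturbation is controlled. They also show that the total attention received by one token in a head of dimension $k$ is at most $(4/3)^{k/2}$, and that this constant is exact.

- Theorem 3 separates depth $L+1$ from depth $L$, for every $L$ up to $(1-\varepsilon)\log_2\log n$.

- Theorem 4, our main result, gives the optimal depth for broadcasting a single word, with sharp leading constants in both the context length and the head dimension.

- Theorem 5 determines the worst-case Lipschitz constant at every fixed depth, up to a constant factor.

The lower bounds on depth hold for bidirectional attention with any embedding dimension, any positional encoding and infinite precision. The matching constructions use one head per layer.

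## 2 Related work

**Regularity of attention.** For one tied layer, [11] proves Lipschitz bounds of order $\log n$ in the maximum norm and $\sqrt n\log n$ in the Euclidean norm. Composing the first gives a Euclidean bound of order $\sqrt n(\log n)^L$ at depth $L$, up to dimension factors. We use their observation that part of the Jacobian is a covariance of size $\mathcal O(\log n)$. Regularity in Wasserstein distance is studied in [3, 18].

For dot-product attention with bounded scores, one token has influence $\mathcal O(1/n)$ on each of the others [9]. With larger scores, it can attract a constant fraction of all the attention [2, 3]. The proof in [2] draws many queries to one token and then varies that token along a direction that keeps their scores large. We use this separation between routing and content in Lemma C.3.

**Depth of transformers.** Logarithmic lower bounds on depth follow from conjectures on parallel computation [14]. Unconditional separations are known for causal transformers of limited width and precision [4], and for causal transformers with fixed-precision activations [19]. Those results allow untied heads, so they are not comparable with ours. We leave the width free and bound the weights, as [13] does for feedforward networks.

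**Kernel smoothing and broadcasting.** Bounds on the total weight given to one sample underlie the consistency of local averaging [16]. For kernel estimates they are obtained by covering arguments [6], whereas Theorem 1 uses positive definiteness. Tracking the spread of one input is a classical method for parallel machines [1, 5], and repeated squaring gives $\log\log n$ rounds in gossip protocols [8]. In those models the lower bounds come from restrictions on communication. Here, every token reads every other token in each layer.

## 3 Preliminaries

A context is a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, where $n\ge3$. We write $|x|$ for the Euclidean norm and set

$$\|X\|_p=\Big(\sum_{i=1}^n|x_i|^p\Big)^{1/p}.$$

Thus $\|X\|_2$ is the Frobenius norm, and for $v\in\mathbb R^n$ we recover the usual $\ell_p$ norm. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $S_k=(4/3)^{k/2}$.

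**Tied attention.** Let $K(y)=e^{-|y|^2/2}$. The attention matrix of $Y\in\mathbb R^{n\times k}$ is

$$P(Y)_{ij}=\frac{K(y_i-y_j)}{Z_i},\qquad Z_i=\sum_{l=1}^nK(y_i-y_l).$$

The temperature is absorbed in $Y$. Each token attends to itself, so $Z_i\ge1$. If all rows of $Y$ have the same norm, this is cosine attention with shared queries and keys.

**Tied transformers.** A layer with $H$ heads of dimension $k$ maps the $i$-th token to

$$\psi\Big(x_i+\sum_{h=1}^H\sum_{j=1}^nP(Y^h)_{ij}\,\big(W_h\,q_h(x_j)+g_h(x_j)\big)\Big). \tag{3.1}$$

Here $q_h:\mathbb R^d\to\mathbb R^k$ is the shared query and key map, $Y^h$ has rows $q_h(x_j)$, $W_h\in\mathbb R^{d\times k}$, and $g_h,\psi:\mathbb R^d\to\mathbb R^d$. The map $\psi$ is the feedforward block. The attention of [11] has linear $q_h$ and $g_h=0$. The term $g_h$ allows for values computed from normalized tokens.

**Assumption 1 (Bounded weights).** For some $B\ge1$, the maps $\psi,q_h,g_h$ are $B$-Lipschitz, $\|W_h\|_{\rm op}\le B$, $\sup_x|g_h(x)|\le B$, and $1\le H\le B$.

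Let $\mathcal T(L,k,B)$ be the class of compositions of $L$ such layers, with $d$ arbitrary. We call a network *plain* if, in each layer, $H=1$, $q_1$ is linear, $g_1=0$, and $\psi$ either is the identity or clips the first coordinate to $[-1,1]$. Clipping is a residual ReLU block with two hidden units.

**Broadcast.** An input of $\mathrm{Broadcast}(n,b)$ is a word $\xi\in\{-1,0,1\}^n$ with at least $b$ nonzero entries, all equal to the same sign $\sigma$. An *embedding* is any map $E:[n]\times\{-1,0,1\}\to\mathbb R^d$ with $|E(i,1)-E(i,-1)|\le2$ for all $i$. This permits arbitrary positional encodings. Let $X(\xi)$ have rows $E(i,\xi_i)$.

A network $F$ *solves* the task if there is an embedding such that, for every input,

$$\frac\sigma n\sum_{i=1}^nF(X(\xi))_{i1}\ge\frac12. \tag{3.2}$$

It solves the task *exactly* if $F(X(\xi))_{i1}=\sigma$ for all $i$. Our lower bounds assume only (3.2), so they also apply to classifiers with mean pooling. Our constructions are exact.

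One dot-product head of dimension one solves $\mathrm{Broadcast}(n,1)$ exactly. Take all queries equal to $\sqrt{\log n}$, keys $\sqrt{\log n}\,|\xi_j|$ and values $2\xi_j$. The nonzero entries then receive at least half of the attention of every token, and clipping returns $\sigma$.

## 4 Slow spreading in tied attention

We first consider the attention matrix alone.

**Theorem 1.** *For all $Y\in\mathbb R^{n\times k}$, $v\in\mathbb R^n$ and $p\ge1$,*

$$\|P(Y)v\|_{2p}\le\|v\|_p,\qquad\|P(Y)v\|_p\le S_k^{1/p}\,\|v\|_p. \tag{4.1}$$

*Both bounds are sharp at $p=1$. For every $s<2$, the $\ell_s$ norm of a column of $P(Y)$ is unbounded over $n,k,Y$. For every $k$, the supremum of the column sums over $n,Y$ equals $S_k$.*

The norms are not normalized, so the first inequality is weaker than a contraction of $\ell_p$. It nevertheless rules out attention sinks. If $v$ is the indicator of $b$ tokens, it says that only $\mathcal O(b^2)$ tokens can give them a constant share of their attention. The second inequality bounds the same number by $\mathcal O(S_kb)$.

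In a network, a perturbation also changes the attention matrices. The next result accounts for this.

**Theorem 2.** *Let $F\in\mathcal T(L,k,B)$, $p\ge1$, $r\in\{0,\dots,L\}$ and $p'=2^rp$. Then, for all $X,X'$,*

$$\|F(X)-F(X')\|_{p'}\le\big(56B^4\sqrt{p'}\log n\big)^L\;S_k^{(L-r)/p'}\;\|X-X'\|_p. \tag{4.2}$$

For $r=L$, no dimension appears in the bound. At fixed depth and weights, a bounded change of one token therefore moves the average token by at most $n^{-2^{-L}}$, up to logarithmic factors. Both theorems are proved in Appendix B.

**Proof sketch.**

*Step 1: Bound the attention paid to an arbitrary point.* Positive definiteness of $K$ bounds $\sum_i\varphi(y_i)^2/Z_i$ whenever $\varphi$ is a mixture of translates of $K$. A single translate gives the first inequality in (4.1), and a Gaussian mixture gives the second.

*Step 2: Differentiate the scores.* The derivative introduces weights that are linear in $y_i-y_j$. Their exponential moments turn $K$ into another translate of $K$, to which Step 1 applies.

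*Step 3: Compose the layers.* We double the exponent in each of the first $r$ layers, and keep it fixed in the others. ∎

## 5 Depth needed to broadcast

Theorem 2 suggests that the number of informed tokens can at most be squared in one layer, and at most be multiplied by $S_k$. Both rates turn out to be achievable.

### 5.1 $L$ layers cannot replace $L+1$

**Theorem 3.** *Let $L\ge1$ and $b=\lceil n^{2^{-L-1}}\rceil$. A plain network in $\mathcal T(L+1,\lceil6\log^2n\rceil+5,100)$ solves $\mathrm{Broadcast}(n,b)$ exactly. If a network in $\mathcal T(L,k,B)$ solves the same task, for any $k$, then*

$$B^4\ge\frac{n^{1/(L2^{L+1})}}{224\cdot2^{L/2}\log n}. \tag{5.1}$$

For fixed $L$, removing one layer thus raises $B$ from a constant to a power of $n$. The bound remains larger than every power of $\log n$ when $L\le(1-\varepsilon)\log_2\log n$, with $\varepsilon>0$ fixed. Some restriction on $B$ is necessary, since uniform attention with values $n\xi_j$ broadcasts in one layer.

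### 5.2 The optimal depth for a single word

Let $L^*(n,k,B)$ be the least $L$ for which a network in $\mathcal T(L,k,B)$ solves $\mathrm{Broadcast}(n,1)$.

**Theorem 4.** *Let $n\to\infty$, with $k/\log\log n\to\infty$ and $100\le B\le(\log n)^c$ for a constant $c$. Then*

$$L^*(n,k,B)=(1+o(1))\left(\log_2\log n+\frac{2\log n}{k\log(4/3)}\right). \tag{5.2}$$

*The upper bound is attained by a plain network with $B=100$ that solves the task exactly.*

Larger heads reduce the second term, but no head dimension removes the first. The proofs of Theorems 3 and 4 are in Appendix C.

**Proof sketch.** The lower bound follows from (4.2) with a suitable $r$. The construction has three steps.

*Step 1: Place the receivers.* We put $b$ informed tokens at the origin and draw the receivers at random from a sphere around them. We keep few enough receivers that the center still gets a constant share of their attention.

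*Step 2: Restore the message.* All values have the same sign. A constant gain followed by clipping therefore gives every receiver an exact copy.

*Step 3: Count the layers.* While $\log b\ll k$, the sphere holds $b^{2-o(1)}$ receivers. Once $\log b$ exceeds $k/3$, it holds a number of order $S_kb$. These two phases give the two terms of (5.2). ∎

**Remark 5.1.** With a causal mask, Theorem 2 holds with $\log n$ replaced by $C\log^3n$, for a numerical constant $C$. If the inputs are required to be nonzero on the first $b$ positions, then Theorem 3 holds with the same change in (5.1), and Theorem 4 holds as stated. See the end of Appendix C.

## 6 Lipschitz constant of deep tied transformers

Write $\mathrm{Lip}(F)$ for the Lipschitz constant of $F$ on $\mathbb R^{n\times d}$ in the Frobenius norm.

**Theorem 5.** *Fix $L\ge1$ and $B\ge1$. As $n\to\infty$, uniformly over $k\ge6\log^2n+5$,*

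$$\sup_{F\in\mathcal T(L,k,B)}\mathrm{Lip}(F)=\Theta\Big(n^{1/2-2^{-L-1}}(\log n)^{L/2}\Big).$$

*The upper bound holds for every $k$. The lower bound is attained by a plain network with $B=1$ and no feedforward blocks.*

The exponent is $3/8$ for two layers and $7/16$ for three, and it never reaches $1/2$. Multiplying the constants of the individual layers loses a power of $n$, even if each of them is known exactly. The reason is that a layer achieves polynomial gain only by spreading a perturbation over more tokens, which leaves less room for the next layer. The proof is in Appendix D.

## 7 Conclusions

With bounded weights, a tied layer can square the number of tokens that hold a message, up to a maximal factor of order $(4/3)^{k/2}$, and it can do essentially no more. This gives a strict depth hierarchy, the optimal depth for broadcasting and the Lipschitz constant at every fixed depth.

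The lower bounds use both the tying and the attention of each token to itself. They concern outputs at all positions, or their mean. We leave open whether a similar hierarchy holds when the output is read from one designated token.

## A Additional notation

For an $n\times n$ matrix, $\|\cdot\|_{p\to p'}$ is the operator norm from $\ell_p$ to $\ell_{p'}$. Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector. To treat the two bounds in (4.1) together, we set $\Lambda_1=S_k$ and $\Lambda_2=1$.

If $\zeta\sim\mathcal N(0,I_k)$ and $\tau\ge0$, completing the square gives

$$\mathbb E\,K(y+\tau\zeta)=(1+\tau^2)^{-k/2}\exp\Big(-\frac{|y|^2}{2(1+\tau^2)}\Big). \tag{A.1}$$

Let $\bar v_i=\sum_jP(Y)_{ij}v_j$. When the $y_j$ move with velocities $u_j$ and the $v_j$ with velocities $\dot v_j$, the derivative of $\bar v_i$ is

$$\sum_jP_{ij}\dot v_j+\sum_jP_{ij}(v_j-\bar v_i)\langle y_i-y_j,u_j\rangle-\sum_jP_{ij}(v_j-\bar v_i)\langle y_i-y_j,u_i\rangle. \tag{A.2}$$

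## B Proofs for slow spreading

This section has three parts.

1. Lemma B.1 bounds the attention paid to any point, which gives Theorem 1.
2. Lemma B.2 inserts the weights that come from differentiating the scores.
3. Lemma B.3 treats a full layer, which gives Theorem 2.

**Lemma B.1.** *For every $z\in\mathbb R^k$ and $s\in\{1,2\}$,*

$$\big\|\big(K(y_i-z)/Z_i\big)_{i\in[n]}\big\|_s\le\Lambda_s.$$

*Proof.* Since $K$ is the characteristic function of a standard Gaussian vector, the bilinear form $\mathcal E(\mu,\nu)=\iint K(y-y')\,d\mu(y)\,d\nu(y')$ is positive semidefinite on finite signed measures. Given a probability measure $\mu$, set

$$\varphi(y)=\int K(y-y')\,d\mu(y'),\qquad c_i=\frac{\varphi(y_i)}{Z_i},\qquad\Sigma=\sum_i\frac{\varphi(y_i)^2}{Z_i}.$$

Let $\nu$ be the sum of the point masses of weight $c_i$ at $y_i$. Then $\mathcal E(\mu,\nu)=\Sigma$, and

$$\mathcal E(\nu,\nu)=\sum_{i,l}c_ic_lK(y_i-y_l)\le\sum_{i,l}\frac{c_i^2+c_l^2}2K(y_i-y_l)=\sum_ic_i^2Z_i=\Sigma.$$

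The Cauchy–Schwarz inequality gives $\Sigma^2\le\mathcal E(\mu,\mu)\,\Sigma$, that is,

$$\sum_i\frac{\varphi(y_i)^2}{Z_i}\le\mathcal E(\mu,\mu). \tag{B.1}$$

Taking for $\mu$ the point mass at $z$, and using $Z_i\ge1$, proves the case $s=2$.

For $s=1$, take $\mu=\mathcal N(z,I_k)$. By (A.1), $\varphi(y)^2=2^{-k}K(y-z)$ and $\mathcal E(\mu,\mu)=3^{-k/2}$. Hence $\sum_iK(y_i-z)/Z_i\le2^k3^{-k/2}=S_k$. ∎

**Proof of Theorem 1.** By Jensen's inequality, $|(Pv)_i|^p\le\sum_jP_{ij}|v_j|^p$. Take the $\ell_s$ norm over $i$, and apply the triangle inequality and Lemma B.1:

$$\|Pv\|_{sp}^p\le\sum_j|v_j|^p\,\|(P_{ij})_i\|_s\le\Lambda_s\|v\|_p^p.$$

This is (4.1).

For the first sharpness claim, let $y_1=0$ and let $y_2,\dots,y_n$ be orthogonal vectors of norm $\sqrt{\log n}$. For $i\ge2$ we have $Z_i\le3$, and so $P_{i1}\ge1/(3\sqrt n)$. The $\ell_s$ norm of this column diverges when $s<2$.

For the second, let $y_1=0$ and draw $y_2,\dots,y_n$ independently from $\mathcal N(0,I_k)$. Applying Jensen's inequality conditionally on $y_i$, together with (A.1), gives

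$$\mathbb E\sum_{i\ge2}P_{i1}\ge\mathbb E\,\frac{(n-1)K(\zeta)}{2+(n-2)2^{-k/2}e^{-|\zeta|^2/4}}.$$

By Fatou's lemma, the lower limit as $n\to\infty$ is at least $2^{k/2}\,\mathbb E\,e^{-|\zeta|^2/4}=2^{k/2}(3/2)^{-k/2}=S_k$. ∎

**Lemma B.2.** *Let $\theta_1,\dots,\theta_n\in\mathbb R^k$ be unit vectors, and let $Q_{ij}=P_{ij}\,|\langle y_i-y_j,\theta_j\rangle|$. For $p\ge1$ and $s\in\{1,2\}$,*

$$\|Q\|_{p\to sp}\le2\sqrt p\,\Lambda_s^{1/p}.$$

*Proof.* Maximizing $|x|^pe^{-\sqrt p|x|}$ shows that $|x|^p\le p^{p/2}e^{-p}(e^{\sqrt px}+e^{-\sqrt px})$ for real $x$. Also, $K(y)e^{\lambda\langle y,\theta\rangle}=e^{\lambda^2/2}K(y-\lambda\theta)$ for a unit vector $\theta$. Therefore

$$P_{ij}|\langle y_i-y_j,\theta_j\rangle|^p\le\Big(\frac pe\Big)^{p/2}\,\frac{K(y_i-y_j-\sqrt p\,\theta_j)+K(y_i-y_j+\sqrt p\,\theta_j)}{Z_i}.$$

For fixed $j$, Lemma B.1 bounds the $\ell_s$ norm over $i$ of the right side by $2p^{p/2}\Lambda_s$. By Jensen's inequality,

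$$|(Qv)_i|^p\le\sum_jP_{ij}|\langle y_i-y_j,\theta_j\rangle|^p|v_j|^p.$$

The triangle inequality in $\ell_s$ now gives $\|Qv\|_{sp}^p\le2p^{p/2}\Lambda_s\|v\|_p^p$. ∎

**Lemma B.3.** *Consider a layer (3.1) that satisfies Assumption 1, and two inputs $X,X'$. Let $\delta_i=|x_i-x_i'|$, and let $\delta_i^+$ be the distance between the $i$-th rows of the outputs. There is a matrix $M$ with nonnegative entries such that*

$$\delta^+\le28B^4\big((\log n)I+\sqrt{\log n}\,M\big)\delta, \tag{B.2}$$

*and $\|M\|_{p\to sp}\le\sqrt p\,\Lambda_s^{1/p}$ for all $p\ge1$ and $s\in\{1,2\}$.*

*Proof.* Fix a head and drop its index. For $\tau\in[0,1]$, set

$$y_j=(1-\tau)q(x_j)+\tau q(x_j'),\qquad v_j=Wy_j+(1-\tau)g(x_j)+\tau g(x_j').$$

At $\tau=0$ and $\tau=1$, the vector $\bar v_i$ is the output of the head on $X$ and $X'$, respectively. The velocities satisfy $|u_j|\le B\delta_j$ and $|\dot v_j|\le2B^2\delta_j$. Choose unit vectors with $u_j=|u_j|\theta_j$, and let $Q$ be as in Lemma B.2.

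Write $\rho_{ij}=|y_i-y_j|$. The entropy of a row of $P$ is at most $\log n$, and $Z_i\ge1$. Hence

$$\sum_jP_{ij}\rho_{ij}^2=-2\sum_jP_{ij}\log(P_{ij}Z_i)\le2\log n. \tag{B.3}$$

In particular, $\sum_jP_{ij}\rho_{ij}\le\sqrt{2\log n}$. Since $|g|\le B$ and $\log n\ge1$, we get

$$|v_j-\bar v_i|\le B\big(\rho_{ij}+\sqrt{2\log n}+2\big)\le B\big(\rho_{ij}+4\sqrt{\log n}\big). \tag{B.4}$$

We now bound the three sums in (A.2). The first has norm at most $2B^2(P\delta)_i$. By (B.3) and (B.4), the third has norm at most $8B^2(\log n)\delta_i$. We split the second into two parts.

- If $\rho_{ij}^2\le8\log n$, then (B.4) is at most $7B\sqrt{\log n}$. These terms contribute at most $7B^2\sqrt{\log n}\,(Q\delta)_i$.
- If $\rho_{ij}^2>8\log n$, then (B.4) is at most $3B\rho_{ij}$. The $j$-th term has norm at most $3B^2\rho_{ij}^2e^{-\rho_{ij}^2/2}\delta_j\le5B^2e^{-\rho_{ij}^2/4}\delta_j\le5B^2n^{-2}\delta_j$.

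Altogether, the derivative of $\bar v_i$ has norm at most

$$8B^2(\log n)\delta_i+28B^2\sqrt{\log n}\,(\widetilde M\delta)_i,\qquad\widetilde M=\tfrac14\big(P+Q+n^{-2}\mathbf 1\mathbf 1^\top\big).$$

We have $\|n^{-2}\mathbf 1\mathbf 1^\top\|_{p\to sp}\le1$. Theorem 1 and Lemma B.2 therefore give $\|\widetilde M\|_{p\to sp}\le\sqrt p\,\Lambda_s^{1/p}$.

Let $M$ be the average of $\widetilde M$ over $\tau\in[0,1]$ and over the heads. It satisfies the same norm bounds. Integrating in $\tau$, summing over at most $B$ heads, adding the residual connection and applying $\psi$ gives (B.2). ∎

**Proof of Theorem 2.** The identity has norm at most one from $\ell_p$ to $\ell_{sp}$. Lemma B.3 thus gives, for every exponent $p\ge1$,

$$\|\delta^+\|_{sp}\le56B^4\sqrt p\,(\log n)\,\Lambda_s^{1/p}\|\delta\|_p.$$

Apply this with $s=2$ in the first $r$ layers, at exponents $p,2p,\dots,2^{r-1}p$. Apply it with $s=1$ in the remaining layers, at exponent $p'$. ∎

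## C Proofs for broadcasting

Throughout this section, $\kappa\ge1$ is an integer, and the heads we build have dimension $\kappa+5$.

1. Lemma C.1 finds many points on a sphere with small mutual similarity. It is a random coding argument on the sphere [15], followed by expurgation.
2. Lemma C.2 converts this into the number of receivers that $b$ senders can reach.
3. Lemma C.3 builds the network.
4. Lemma C.4 specializes Theorem 2 to the task.

**Lemma C.1.** *Let $t\in(0,1/2]$, and set*

$$a=\frac{\kappa t}{1-t^2},\qquad N=e^{a(1-t)}(1-t^2)^{-\kappa/2}.$$

*There are at least $N/16$ points $z_i\in\mathbb R^{\kappa+3}$ with $|z_i|^2=a$ and $\sum_{l\ne i}K(z_i-z_l)\le1/2$ for every $i$.*

*Proof.* Let $z,z'$ be independent and uniform on the sphere of radius $\sqrt a$. The cosine $x$ of their angle has density $c_\kappa(1-x^2)^{\kappa/2}$ on $(-1,1)$, where

$$c_\kappa=\frac{\Gamma((\kappa+3)/2)}{\sqrt\pi\,\Gamma((\kappa+2)/2)}\le\sqrt{\frac{\kappa+2}{2\pi}}$$

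by log-convexity of the Gamma function. Moreover, $K(z-z')=e^{-a(1-x)}$.

The function $h(x)=-a(1-x)+\frac\kappa2\log(1-x^2)$ satisfies $h(t)=-\log N$, $h'(t)=0$ and $h''\le-\kappa$. Hence

$$\mathbb E\,K(z-z')=c_\kappa\int_{-1}^1e^{h(x)}dx\le\frac{c_\kappa}N\sqrt{\frac{2\pi}\kappa}\le\frac2N.$$

Draw $\lceil N/8\rceil$ independent points. For each $i$, the sum in the statement has mean at most $1/4$, so it exceeds $1/2$ with probability at most $1/2$. For some draw, at least half of the points satisfy the bound. Deleting the others only decreases the sums. ∎

Call a pair of positive integers $(b,m)$ *feasible* if there are $a\in[0,2\log b]$ and points $z_1,\dots,z_m\in\mathbb R^{\kappa+3}$, not necessarily distinct, such that

$$|z_i|^2=a,\qquad\sum_{l=1}^mK(z_i-z_l)\le50\,b\,e^{-a/2}\qquad\text{for all }i. \tag{C.1}$$

The pair $(1,2)$ is feasible with $a=0$. For $b\ge2$, define

$$\Phi(b)=\begin{cases}\max\big\{b^{11/8},\ b^2e^{-4\log^2b/\kappa}\big\},&\log b\le\kappa/3,\\(4/3)^{\kappa/2}\,b,&\log b>\kappa/3.\end{cases}$$

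**Lemma C.2.** *If $b\ge2$ and $m\le2\Phi(b)$, then $(b,m)$ is feasible with $a=\min\{2\log b,2\kappa/3\}$. In particular, if $\kappa\ge6\log^2b$ and $m\le b^2$, then $(b,m)$ is feasible with $a=2\log b$.*

*Proof.* Choose $t\in(0,1/2]$ with $a=\kappa t/(1-t^2)$. Let $N$ be as in Lemma C.1, and put $w=be^{-a/2}\ge1$. We first check that $Nw\ge\Phi(b)$.

If $\log b>\kappa/3$, then $t=1/2$ and $Nw=(4/3)^{\kappa/2}b$. Otherwise, $a=2\log b$ and $w=1$. In this case, $t\le a/\kappa$ gives $\log N\ge a-a^2/\kappa$, and we also have

$$\log N\ge a(1-t)+\frac{\kappa t^2}2=a\Big(1-\frac t2-\frac{t^3}2\Big)\ge\frac{11a}{16}.$$

Thus $m\le2Nw$ in both cases. We obtain $m$ points by using each point of Lemma C.1 at most $\lceil16m/N\rceil\le33w$ times. The sum in (C.1) is then at most $33w\cdot\frac32\le50w$.

If $\kappa\ge6\log^2b$, then $\log b\le\kappa/3$ and $2\Phi(b)\ge2e^{-2/3}b^2\ge b^2$. This gives the last claim. ∎

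**Lemma C.3.** *Let $n_0,\dots,n_L\in[n]$, with $n_0=b$ and $n_L=n$. If every pair $(n_{\ell-1},n_\ell)$ is feasible, then a plain network in $\mathcal T(L,\kappa+5,100)$ solves $\mathrm{Broadcast}(n,b)$ exactly.*

*Proof.* Let $a_\ell$ and $z_1^\ell,\dots,z_{n_\ell}^\ell$ satisfy (C.1) for the $\ell$-th pair. The *senders* of layer $\ell$ form a set $T_\ell$, where $T_1=\{i:\xi_i\ne0\}$ and $T_\ell=[n_{\ell-1}]$ for $\ell\ge2$. The *receivers* are the tokens in $[n_\ell]\setminus T_\ell$. Define addresses in $\mathbb R^{\kappa+3}\times\mathbb R$ by

$$c_i^\ell=\begin{cases}(0,0),&i\text{ is a sender},\\(z_i^\ell,0),&i\text{ is a receiver},\\(0,\sqrt{2\log n}),&\text{otherwise}.\end{cases}$$

They depend only on $i$ and $|\xi_i|$, so $E(i,\xi_i)=(\xi_i,c_i^1,\dots,c_i^L)$ is a valid embedding.

Denote the current first coordinate of token $i$ by $\eta_i$. Layer $\ell$ uses the projection $q(x_i)=(\eta_i,c_i^\ell)$, writes the value $100\eta_j$ in the first coordinate, and clips. The addresses never change.

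We claim that, before layer $\ell$, we have $\sigma\eta_i\in[0,1]$ for all $i$ and $\sigma\eta_i=1$ on $T_\ell$. This holds for $\ell=1$. When it holds, the layer performs the update

$$\sigma\eta_i\ \longmapsto\ \min\Big\{1,\ \sigma\eta_i+100\sum_jP_{ij}\,\sigma\eta_j\Big\}.$$

This preserves the interval $[0,1]$, and the senders keep the value $1$.

Let $i$ be a receiver, and put $w=n_{\ell-1}e^{-a_\ell/2}\ge1$. Since $|\eta_i-\eta_j|\le1$, the senders contribute at least $e^{-1/2}w$ to $Z_i$. The receivers contribute at most $50w$, by (C.1). The other tokens contribute at most $ne^{-\log n}=1\le w$. Therefore

$$\sum_{j\in T_\ell}P_{ij}\ge\frac{e^{-1/2}}{e^{-1/2}+51}>\frac1{100}.$$

After the layer, $\eta_i=\sigma$ on all of $[n_\ell]$. This proves the claim by induction, and the case $\ell=L$ proves the lemma. ∎

**Lemma C.4.** *If $F\in\mathcal T(L,k,B)$ solves $\mathrm{Broadcast}(n,b)$, then for every $r\in\{0,\dots,L\}$,*

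$$n^{2^{-r}}\le2b\,\big(56B^42^{r/2}\log n\big)^L\,S_k^{(L-r)2^{-r}}. \tag{C.2}$$

*Proof.* Let $\xi$ equal $1$ on $[b]$ and $0$ elsewhere, and put $X=X(\xi)$ and $X'=X(-\xi)$. Then $\|X-X'\|_1\le2b$. By (3.2) and Hölder's inequality,

$$1\le n^{-1}\|F(X)-F(X')\|_1\le n^{-2^{-r}}\|F(X)-F(X')\|_{2^r}.$$

Now apply Theorem 2 with $p=1$. ∎

**Proof of Theorem 3.** Take $\kappa=\lceil6\log^2n\rceil$ and $n_\ell=\min\{n,b^{2^\ell}\}$. Then $n_0=b\ge2$, $n_{L+1}=n$ and $n_\ell\le n_{\ell-1}^2$. Lemmas C.2 and C.3 give the network of depth $L+1$.

For the lower bound, use (C.2) with $r=L$ and $b\le2n^{2^{-L-1}}$. This gives

$$n^{2^{-L-1}}\le4\big(56B^42^{L/2}\log n\big)^L\le\big(224B^42^{L/2}\log n\big)^L,$$

which is (5.1). ∎

**Proof of Theorem 4.** *Upper bound.* Take $\kappa=k-5$, $n_0=1$, $n_1=2$ and $n_{\ell+1}=\min\{n,\lceil\Phi(n_\ell)\rceil\}$ for $\ell\ge1$. The sequence increases until it reaches $n$, and consecutive pairs are feasible. By Lemma C.3, it suffices to count the indices with $n_\ell<n$. Write $\beta_\ell=\log n_\ell$. Apart from $\ell=0$, these indices fall into three consecutive phases.

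In the first phase, $\beta_\ell\le\kappa/8$. For consecutive indices in this phase we have $\beta_{\ell+1}\ge2\beta_\ell(1-2\beta_\ell/\kappa)$, and so

$$\frac1{\beta_{\ell+1}}\le\frac1{2\beta_\ell}+\frac2\kappa.$$

Iterating gives $1/\beta_\ell\le2^{1-\ell}/\log2+4/\kappa$. As $4/\kappa\le1/(2\beta_\ell)$, we get $\beta_\ell\ge2^{\ell-2}\log2$. Since $\beta_\ell<\log n$, this phase has at most $\log_2\log n+3$ indices.

In the second phase, $\kappa/8<\beta_\ell\le\kappa/3$. Each step multiplies $\beta_\ell$ by at least $11/8$. Since $(11/8)^4>8/3$, there are at most four indices.

In the third phase, $\beta_\ell>\kappa/3$. Each step adds at least $\frac\kappa2\log(4/3)$, so there are at most $1+2\log n/(\kappa\log(4/3))$ indices.

In total,

$$L^*(n,k,B)\le\log_2\log n+\frac{2\log n}{(k-5)\log(4/3)}+9.$$

*Lower bound.* Put $A=\log_2\log n$ and $D=\log n/\log S_k$, so that the claim is $L^*\ge(1-o(1))(A+D)$. Suppose that a network of depth $L$ solves the task. We may assume $L\le A+D$. Taking logarithms in (C.2), for every integer $0\le r\le\min\{L,A\}$ we have

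$$\log n\le C\,2^rLA+(L-r)\log S_k, \tag{C.3}$$

where $C$ depends only on $c$.

If $D\ge A^2$, take $r=0$. Since $A=o(\log S_k)$, we obtain $L\ge(1-o(1))D=(1-o(1))(A+D)$.

If $D<A^2$, then $L\le2A^2$. Let $r_0=\lfloor A-4\log_2A\rfloor$ and $r=\min\{L,r_0\}$. Then $2^r\le A^{-4}\log n$, so the first term on the right of (C.3) is $o(\log n)$. It follows that $L-r\ge(1-o(1))D>0$. This forces $r=r_0$, and therefore

$$L\ge r_0+(1-o(1))D=(1-o(1))(A+D).\qquad∎$$

**Proof of Remark 5.1.** With a causal mask, $Z_i=\sum_{l\le i}K(y_i-y_l)$, and $P_{ij}=0$ for $j>i$. Split the indices into at most $1+\log_2n$ classes of the form $\{i:2^m\le Z_i<2^{m+1}\}$. For a subset $I$ of one class, symmetry of $K$ gives

$$\sum_{i,l\in I}K(y_i-y_l)\le2\sum_{i\in I}Z_i\le2^{m+2}|I|.$$

Hence at least half of the indices in $I$ satisfy $\sum_{l\in I}K(y_i-y_l)\le2^{m+3}\le8Z_i$. Call this set $J$. Applying (B.1) to the points indexed by $J$ gives $\sum_{i\in J}\varphi(y_i)^2/Z_i\le8\,\mathcal E(\mu,\mu)$.

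Removing $J$ and repeating exhausts a class in at most $1+\log_2n$ rounds. Thus (B.1) holds with an extra factor $8(1+\log_2n)^2$. The other steps in the proof of Theorem 2 use only that $P$ is row-stochastic, that $Z_i\ge1$, and that its nonzero entries equal $K(y_i-y_j)/Z_i$. Each layer therefore costs at most this extra factor, and (C.3) changes only in its constant.

In Lemma C.3, if $\xi$ is nonzero on $[b]$, then the senders in $[n_{\ell-1}]$ precede all the receivers. The construction is unaffected by the mask. ∎

## D Proofs for the Lipschitz constant

For the upper bound, we keep the two terms of (B.2) separate. For the lower bound, we chain the configurations of Lemma C.2, and add a distant cluster that gains a factor $\sqrt{\log n}$ in each layer.

**Proof of Theorem 5.** *Upper bound.* Iterate (B.2) and expand the product into $2^L$ terms. A term containing $j$ of the matrices $M$ has the scalar factor $(28B^4)^L(\log n)^{L-j/2}$. The product of these matrices maps $\ell_2$ to $\ell_{2^{j+1}}$ with norm at most $2^{j(j+1)/4}$. By Hölder's inequality, $\|v\|_2\le n^{1/2-2^{-j-1}}\|v\|_{2^{j+1}}$. Thus

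$$\mathrm{Lip}(F)\le(28B^4)^L\sum_{j=0}^L\binom Lj\,2^{j(j+1)/4}\,(\log n)^{L-j/2}\,n^{1/2-2^{-j-1}}.$$

For fixed $L$, the term $j=L$ dominates.

*Lower bound: the network.* Let $\kappa=k-5$, and write $\mathbb R^k=\mathbb R^{\kappa+3}\oplus\mathrm{span}(e,f)$ as an orthogonal sum, with $e,f$ orthonormal. A token consists of $L+1$ blocks in $\mathbb R^k$. Layer $\ell$ takes block $\ell$ as its query and key $y$. Its value is $-\langle y,f\rangle e$, written in block $\ell+1$, and $\psi$ is the identity. This defines a smooth plain network $F$ with $B=1$.

Block $\ell+1$ is modified only by layer $\ell$, which adds a function of block $\ell$ to it. We can therefore choose the input, one block at a time, so that the layers read any prescribed matrices $Y^1,\dots,Y^L$.

*The input.* Let

$$b_0=\lfloor(n/4)^{2^{-L}}\rfloor,\qquad b_\ell=b_{\ell-1}^2,\qquad\nu=\lfloor n/(2L)\rfloor.$$

For large $n$ we have $b_0\ge2$ and $\sum_{\ell=0}^Lb_\ell\le2b_L\le n/2$. Choose disjoint subsets $G_0,\dots,G_L,R_1,\dots,R_L$ of $[n]$, with $|G_\ell|=b_\ell$ and $|R_\ell|=\nu$. Put $\rho_\ell=\sqrt{2\log(\nu/b_{\ell-1})}$. As $b_{\ell-1}\le\sqrt n$, we have $\rho_\ell^2\ge\frac12\log n$ for large $n$.

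By Lemma C.2, there are points $(z_i)_{i\in G_\ell}$ in $\mathbb R^{\kappa+3}$ with $|z_i|^2=2\log b_{\ell-1}$ and $\sum_{l\in G_\ell}K(z_i-z_l)\le50$. Given a large parameter $T$, let the rows of $Y^\ell$ be

$$y_i=\begin{cases}0,&i\in G_{\ell-1},\\z_i+e,&i\in G_\ell,\\\rho_\ell f,&i\in R_\ell,\\Tf,&\text{otherwise}.\end{cases}$$

Call the tokens in $G_{\ell-1}\cup G_\ell\cup R_\ell$ *active* in layer $\ell$.

*The perturbation.* Move the first block of each token in $G_0$ with velocity $e$. The resulting velocity of block $\ell+1$ of token $i$ has the form $\alpha_i^\ell e$. Here $\alpha^0$ is the indicator of $G_0$, and $\alpha^\ell=J_\ell\alpha^{\ell-1}$ for a matrix $J_\ell$ determined by $Y^\ell$ through (A.2).

Let $T\to\infty$. The attention between active and inactive tokens decays faster than any power of $T$. The inactive tokens coincide and move orthogonally to $f$, so their interactions with each other contribute nothing to $J_\ell$. Hence $J_\ell$ converges to the matrix obtained from the active tokens alone, padded with zeros. Since $\mathrm{Lip}(F)\ge\|\alpha^L\|_2/\|\alpha^0\|_2$ for every $T$, we may work with these limits.

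In the limit, $\alpha^{\ell-1}$ vanishes on $G_\ell\cup R_\ell$. This holds by definition for $\ell=1$, and otherwise because these tokens were inactive in layer $\ell-1$.

Fix $i\in G_\ell$. Each of the sets $G_{\ell-1}$ and $R_\ell$ contributes exactly $e^{-1/2}$ to $Z_i$, and $G_\ell$ contributes at most $50$. The first two sets therefore receive the same share $\pi_i\ge1/100$ of the attention of token $i$. In particular, $\bar y_i=\sum_jP_{ij}y_j$ satisfies $\langle\bar y_i,f\rangle=\pi_i\rho_\ell$. For $j\in G_{\ell-1}$ we have $y_j=0$, $\langle y_i-y_j,e\rangle=1$ and $P_{ij}=\pi_i/b_{\ell-1}$. By (A.2),

$$\alpha_i^\ell=-\Big\langle f,\sum_{j\in G_{\ell-1}}P_{ij}\,\alpha_j^{\ell-1}(e-\bar y_i)\Big\rangle=\frac{\pi_i^2\rho_\ell}{b_{\ell-1}}\sum_{j\in G_{\ell-1}}\alpha_j^{\ell-1}.$$

By induction, $\alpha_i^L\ge10^{-4L}(\frac12\log n)^{L/2}$ for every $i\in G_L$. Finally, $b_L/b_0=b_0^{2^L-1}=\Omega(n^{1-2^{-L}})$, and so

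$$\mathrm{Lip}(F)\ge10^{-4L}\Big(\frac{\log n}2\Big)^{L/2}\sqrt{\frac{b_L}{b_0}}=\Omega\Big(n^{1/2-2^{-L-1}}(\log n)^{L/2}\Big).\qquad∎$$
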